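\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\fin}{f_{\rm in}}
\newcommand{\fout}{f_{\rm out}}
\allowdisplaybreaks

\title{Stochastic Multi-level Composition Optimization without Lipschitz Gradients: Optimal Level-Independent Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a composition of $T$ functions over a closed convex set, given noisy values and Jacobians with bounded second moments. Balasubramanian, Ghadimi and Nguyen gave a sample complexity of $\mathcal O_T(\epsilon^{-4})$ when all Jacobians are Lipschitz continuous. We determine the optimal exponent under every H\"older weakening of this assumption. For $\nu$-H\"older Jacobians, a method without mini-batches finds an $\epsilon$-stationary point with $\mathcal O_T(\epsilon^{-\max\{3+1/\nu,\,1+2/\nu\}})$ samples. A lower bound for all randomized algorithms matches this up to a constant for $\nu\le1/2$, and up to logarithms otherwise. Thus nesting leaves the single-level exponent unchanged exactly when $\nu\ge 1/2$. A second method needs no continuity of the Jacobians. It finds a level-wise $(\delta,\epsilon)$-Goldstein stationary point with $\widetilde{\mathcal O}_T(\delta^{-1}\epsilon^{-3}+\delta^{-2}\epsilon^{-1})$ samples, which is also optimal up to logarithms. For unconstrained problems with Lipschitz second derivatives, the same method improves $\epsilon^{-4}$ to $\widetilde{\mathcal O}_T(\epsilon^{-7/2})$. All bounds are dimension-free.
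\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in X}\big\{F(x)=f_1\circ\cdots\circ f_T(x)\big\},\qquad f_i:\R^{d_i}\to\R^{d_{i-1}},\quad d_0=1,\quad T\ge2 .
\end{equation}
The set $X$ is closed and convex, and we are given $x^0\in X$ with $F(x^0)-\inf_XF\le\Delta$. We write $\nabla f_i$ for the transposed Jacobian. The input of level $i$ is $y_i(x)$, so that $y_T(x)=x$ and $y_{i-1}(x)=f_i(y_i(x))$. Only noisy evaluations of $f_i$ and $\nabla f_i$ are available.

The first sample complexity for \eqref{eq:prob} had an exponent growing with $T$ \cite{YWF}. Building on \cite{GRW,Rus}, Balasubramanian, Ghadimi and Nguyen \cite[Theorem 3.1]{BGN} gave the level-independent bound $\mathcal O_T(\epsilon^{-4})$, which has the order of the single-level lower bound \cite{ACD}. Their theorem requires Lipschitz Jacobians. This assumption plays a second role when $T\ge2$: the points $y_i(x)$ are unknown, so the outer Jacobians are always sampled in slightly wrong places. We ask: \emph{how much smoothness is needed for a nested problem to be as easy as a single-level one, and what is the complexity below that threshold?}

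\medskip
\textbf{Main contributions.} Suppose that $\nabla f_i$ is H\"older continuous with exponent $\nu_i\in(0,1]$, and put
\begin{equation}\label{eq:theta}
\nu=\min_{i\le T}\nu_i,\qquad \mu=\min_{i<T}\nu_i,\qquad \theta=\max\Big\{3+\frac1\nu,\ 1+\frac2\mu\Big\}.
\end{equation}
\begin{enumerate}
\item Algorithm~\ref{alg:one} has sample complexity $\mathcal O_T(\epsilon^{-\theta})$ (Theorem~\ref{thm:one}). It makes at most three oracle calls per level and iteration. Its step sizes depend only on $\theta$ and the number of iterations. The setting of \cite{BGN} is the case $\theta=4$.
\item Algorithm~\ref{alg:two} handles discontinuous Jacobians. It reaches level-wise $(\delta,\epsilon)$-stationarity with $\mathcal O_T(\delta^{-1}\epsilon^{-3}\log^2(1/\epsilon)+\delta^{-2}\epsilon^{-1})$ calls (Theorem~\ref{thm:two}). It also beats $\epsilon^{-4}$ on unconstrained problems with H\"older second derivatives (Corollary~\ref{cor}).
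\item The exponent $\theta$ is optimal for every choice of $\nu_1,\dots,\nu_T$, and both terms in Theorem~\ref{thm:two} are necessary up to logarithms (Theorem~\ref{thm:lower}). The terms $\epsilon^{-1-2/\mu}$ and $\delta^{-2}\epsilon^{-1}$ are caused by nesting.
\end{enumerate}
As in \cite{BGN}, the constants in $\mathcal O_T$ may be exponential in $T$. A tilde hides powers of $\log(1/\epsilon)$.

\medskip
\textbf{Comparisons to related works.} Table~\ref{tab} lists the closest results. Jiang et al.\ \cite{Jiang26} report that the analysis in \cite{BGN} overlooks a dependence between random quantities. They prove the $\epsilon^{-4}$ bound for unconstrained problems with Lipschitz Jacobians, using either large batches or bounded function values and clipping. Theorem~\ref{thm:one} needs neither, and its proof does not rely on \cite{BGN}. The $\epsilon^{-3}$ bounds of \cite{ZX,Jiang22} require mean-square smoothness and the evaluation of one sample at several points. We assume neither.

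Outside the smooth setting, \cite{Rus} proves asymptotic convergence for nonsmooth levels. The work \cite{LT} treats relatively smooth functions, and \cite{CF} treats a known convex outer function of a smooth inner map. For two Lipschitz levels, \cite{LLL} gives gradient-free methods whose cost grows with the dimension. For one level, $(\delta,\epsilon)$-Goldstein stationarity \cite{ZLJ} can be reached with $\mathcal O(\delta^{-1}\epsilon^{-3})$ samples \cite{CMO}, which implies the exponent $3+1/\nu$ for H\"older gradients. Constrained single-level problems are treated in \cite{BK,LTY}.

Several of our tools are borrowed. The linearized estimate of the inner values comes from \cite{Rus,BGN}. Sampling a derivative at a random point of a segment is used in \cite{ZLJ,CMO}, and integrating stochastic derivatives along the iterates is used in \cite{ACD2}. Normalized momentum steps are analyzed in \cite{CM}. Section~\ref{sec:two} builds on the online-learning approach of \cite{CMO}, the reduction for constraints in \cite{CO}, and dyadic summation as in \cite{DNPR}. Section~\ref{sec:lower} builds on the randomly rotated chains of \cite{CDHS,ACD}.

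\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
Method&\cite{BGN}&\cite{Jiang26}&Algorithm~\ref{alg:one}&Algorithm~\ref{alg:two}\\\hline
Jacobians&Lipschitz&Lipschitz&H\"older&may be discontinuous\\\hline
Oracle complexity&$\epsilon^{-4}$&$\epsilon^{-4}$&$\epsilon^{-\theta}$&$\delta^{-1}\epsilon^{-3}\log^2(1/\epsilon)+\delta^{-2}\epsilon^{-1}$\\\hline
Mini-batch&no&yes, or bounded $f_i$&no&yes\\\hline
Feasible set&convex&$\R^{d_T}$&convex&convex\\\hline
\end{tabular}
\caption{Orders of the sample complexity. The last column refers to Definition~\ref{def:gold}.}\label{tab}
\end{table}

\subsection{Motivating Applications}
Both applications in \cite{BGN} have standard variants without Lipschitz Jacobians. In risk-averse optimization, the semideviation of order $q$ involves $t\mapsto\max\{0,t\}^q$. Its derivative is only $(q-1)$-H\"older for $1<q<2$, and is discontinuous for $q=1$. In the training of graph neural networks, ReLU activations give discontinuous Jacobians at every layer.

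\subsection{Organization}
Section~\ref{sec:one} treats H\"older Jacobians and Section~\ref{sec:two} removes continuity. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Multi-level Nested Segment Averaging Method}\label{sec:one}
Vectors carry the Euclidean norm and matrices the operator norm. The first two assumptions below hold throughout the paper.

\begin{assumption}\label{as:path}
Each $f_i$ has a Borel map $\nabla f_i$ such that $f_i(y+v)-f_i(y)=\int_0^1\nabla f_i(y+sv)^\top v\,ds$ for all $y,v$.
\end{assumption}

\begin{assumption}\label{as:oracle}
A call at level $i$ and point $y$ uses fresh randomness and returns, as requested, either $G_i(y)$ or $J_i(y)$. For some $\sigma\ge0$ and $L\ge1$,
\[
\E G_i(y)=f_i(y),\quad \E\|G_i(y)-f_i(y)\|^2\le\sigma^2,\quad \E J_i(y)=\nabla f_i(y),\quad \E\|J_i(y)\|^2\le L^2 .
\]
\end{assumption}

\begin{assumption}\label{as:holder}
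$\|\nabla f_i(y)-\nabla f_i(y')\|\le H\|y-y'\|^{\nu_i}$ for all $i,y,y'$.
\end{assumption}

Assumption~\ref{as:path} holds for continuously differentiable maps. It also holds for Borel selections of the Clarke Jacobian of a Lipschitz semialgebraic map \cite{BP}. Together with Assumption~\ref{as:oracle}, it implies that $f_i$ is $L$-Lipschitz. In Sections~\ref{sec:one} and~\ref{sec:two}, $C$ denotes constants that depend only on $T,L,\sigma,\Delta$ and, where these are assumed, on $H$ and the H\"older exponents.

Write $J_i[y,v]$ for a call $J_i(y+sv)$ with a fresh uniform $s\in[0,1]$. Then
\begin{equation}\label{eq:seg}
\E\,J_i[y,v]^\top v=f_i(y+v)-f_i(y),\qquad \E\|J_i[y,v]^\top v\|^2\le L^2\|v\|^2 .
\end{equation}
Both algorithms maintain estimates $w_i^k$ of $f_i(w_{i+1}^k)$, where $w_{T+1}^k=x^k$. For $i=T,\dots,2$, the initial estimate $w_i^0$ is the mean of $b_0$ calls $G_i(w^0_{i+1})$. Once $x^{k+1}$ is chosen, we set, for $i=T,\dots,2$,
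\begin{equation}\label{eq:track}
w_i^{k+1}=(1-\tau)w_i^k+\tau G_i(w_{i+1}^k)+J_i[w_{i+1}^k,v_{i+1}^k]^\top v_{i+1}^k,\qquad v_{i+1}^k=w_{i+1}^{k+1}-w_{i+1}^k .
\end{equation}
This is the update of \cite{BGN} with the Jacobian moved to a random point of the segment. By \eqref{eq:seg}, it has no Taylor remainder. Let $\Pi_X$ denote the projection onto $X$.

\begin{algorithm}[ht]
\caption{Multi-level Nested Segment Averaging Method}\label{alg:one}
\begin{algorithmic}
\STATE \textbf{Input:} a multiple $N$ of $4$. Set $\alpha=N^{-2/\theta}$, $\tau=N^{-1+1/\theta}$, $b_0=1$, $z^0=0$.
\FOR{$k=0,\dots,N-1$}
\STATE 1. Set $d^k=\Pi_X(x^k-z^k)-x^k$ and $x^{k+1}=x^k+\tau d^k/\max\{\tau,\|d^k\|\}$.
\STATE 2. Sample $g^k=J_T(w_{T+1}^k)\cdots J_1(w_2^k)$ and set $z^{k+1}=(1-\alpha)z^k+\alpha g^k$.
\STATE 3. Update $w$ by \eqref{eq:track}.
\ENDFOR
\STATE Among the indices $N/2\le k<N$, keep the $N/4$ with the smallest $\|d^k\|$, and draw $R$ uniformly from them.
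\STATE \textbf{Output:} $(x^R,z^R,w^R)$.
\end{algorithmic}
\end{algorithm}

Define the residuals $e_i^k=w_i^k-f_i(w_{i+1}^k)$ and $|e^k|=\sum_{i=2}^T\|e_i^k\|$. Lipschitz continuity gives
\begin{equation}\label{eq:inputs}
\|w_{i+1}^k-y_i(x^k)\|\le L^T|e^k|,\qquad 1\le i\le T .
\end{equation}
Our first lemma uses no continuity of the Jacobians.

\begin{lemma}\label{lem:track}
Suppose that each $x^{k+1}$ is chosen before the calls in \eqref{eq:track}, and that $\|x^{k+1}-x^k\|\le\tau\le1$. Then $e_i^{k+1}=(1-\tau)e_i^k+\zeta_i^k$, where $(\zeta_i^k)_k$ are martingale differences, and
\[
\E\|\zeta_i^k\|^2\le C\tau^2,\qquad \E\|e_i^k\|^2\le(1-\tau)^{2k}\sigma^2/b_0+C\tau .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:track}, the recursion holds with
\[
\zeta_i^k=\tau\big(G_i(w_{i+1}^k)-f_i(w_{i+1}^k)\big)+\big(J_i[w_{i+1}^k,v_{i+1}^k]^\top v_{i+1}^k-f_i(w_{i+1}^{k+1})+f_i(w_{i+1}^k)\big).
\]
Condition on everything that precedes these two calls, which includes $e_i^k$ and $v_{i+1}^k$. By \eqref{eq:seg}, $\zeta_i^k$ has mean zero and second moment at most $\tau^2\sigma^2+L^2\|v_{i+1}^k\|^2$.

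We now use backward induction on $i$, with the hypothesis $\sup_k\E\|v_{i+1}^k\|^2\le C\tau^2$. It holds for $i=T$. It gives the bound on $\zeta^k_i$, and hence $\E\|e_i^{k+1}\|^2\le(1-\tau)^2\E\|e_i^k\|^2+C\tau^2$. Since $\E\|e^0_i\|^2\le\sigma^2/b_0$, the bound on $e^k_i$ follows. Finally, $v_i^k=-\tau e_i^k+\zeta_i^k+f_i(w_{i+1}^{k+1})-f_i(w_{i+1}^k)$, so $\E\|v_i^k\|^2\le C\tau^2$.
\end{proof}

Next we bound the error of the gradient estimate. Write $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$.

\begin{lemma}\label{lem:z}
Let Assumption~\ref{as:holder} hold and put $\epsilon=N^{-1/\theta}$. Then $\nabla F$ is $\nu$-H\"older with constant $C$, and Algorithm~\ref{alg:one} satisfies
\[
\|z^k-\nabla F(x^k)\|_{L^2}\le C\big(\epsilon+\exp(-\mu\tau k/2)\big).
\]
\end{lemma}
\begin{proof}
Replacing one factor at a time gives
\[
\|\nabla f_T(y_T)\cdots\nabla f_1(y_1)-\nabla f_T(y'_T)\cdots\nabla f_1(y'_1)\|\le L^{T-1}\sum_i\|\nabla f_i(y_i)-\nabla f_i(y_i')\| .
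\]
A bounded H\"older map is H\"older for every smaller exponent, so the first claim follows. Let $\bar g^k=\nabla f_T(x^k)\nabla f_{T-1}(w_T^k)\cdots\nabla f_1(w_2^k)$ be the conditional mean of $g^k$. Its first factor is evaluated at the correct point. Hence \eqref{eq:inputs} gives $\|\bar g^k-\nabla F(x^k)\|\le C|e^k|^\mu$. By Jensen's inequality and Lemma~\ref{lem:track},
\[
\|\bar g^k-\nabla F(x^k)\|_{L^2}\le C\big((1-\tau)^{\mu k}+\tau^{\mu/2}\big).
\]
With $\omega_l=\alpha(1-\alpha)^{k-1-l}$, we have
\begin{align*}
z^k-\nabla F(x^k)={}&-(1-\alpha)^k\nabla F(x^k)+\sum_{l<k}\omega_l(g^l-\bar g^l)\\
&+\sum_{l<k}\omega_l\big(\bar g^l-\nabla F(x^l)\big)+\sum_{l<k}\omega_l\big(\nabla F(x^l)-\nabla F(x^k)\big).
\end{align*}
Note that $\tau=\epsilon^{\theta-1}\le\epsilon^2=\alpha$. So the first term is at most $L^T\exp(-\tau k)$. The second is a martingale sum with $\E\|g^l\|^2\le L^{2T}$, so its $L^2$ norm is at most $L^T\sqrt\alpha$. Splitting the third at $l=k/2$ bounds its $L^2$ norm by $C(\exp(-\mu\tau k/2)+\tau^{\mu/2})$. By concavity, the fourth is at most $C\sum_{j\ge1}\alpha(1-\alpha)^{j-1}(j\tau)^\nu\le C(\tau/\alpha)^\nu$. By \eqref{eq:theta}, each of $\sqrt\alpha$, $\tau^{\mu/2}$ and $(\tau/\alpha)^\nu$ is at most $\epsilon$.
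\end{proof}

We keep the criterion of \cite{BGN}. A pair $(x,z)$ is $\epsilon$-stationary if $\E\sqrt{V(x,z)}\le\epsilon$, where
\[
V(x,z)=\|\Pi_X(x-z)-x\|^2+\|z-\nabla F(x)\|^2 .
\]
Without constraints, $\|\nabla F(x)\|^2\le2V(x,z)$.

\begin{theorem}\label{thm:one}
Under Assumptions~\ref{as:path}--\ref{as:holder}, Algorithm~\ref{alg:one} satisfies
\[
\E V(x^R,z^R)\le CN^{-2/\theta},\qquad \E\|w_i^R-f_i(w_{i+1}^R)\|^2\le CN^{-1+1/\theta}\quad(2\le i\le T).
\]
In particular, it finds an $\epsilon$-stationary pair with $\mathcal O_T(\epsilon^{-\theta})$ calls.
\end{theorem}
\begin{proof}
Let $\epsilon=N^{-1/\theta}=1/(N\tau)$. The projection satisfies $\langle z^k,d^k\rangle\le-\|d^k\|^2$. Thus
\[
\langle z^k,x^{k+1}-x^k\rangle\le-\min\{\|d^k\|^2,\tau\|d^k\|\}\le-\tau\|d^k\|+\tau^2 .
\]
Since $\nabla F$ is $\nu$-H\"older,
\[
F(x^{k+1})\le F(x^k)-\tau\|d^k\|+\tau\|z^k-\nabla F(x^k)\|+C\tau^{1+\nu}.
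\]
At least $N/4$ indices have $\|d^k\|\ge\|d^R\|$. Summing over $k$ therefore gives
\[
\frac14\|d^R\|\le\frac{\Delta}{N\tau}+\frac1N\sum_{k<N}\|z^k-\nabla F(x^k)\|+C\tau^\nu .
\]
By Minkowski's inequality and Lemma~\ref{lem:z}, $\|d^R\|_{L^2}\le C\epsilon$. For nonnegative quantities $Y_k$ determined by the run, $\E Y_R\le\frac4N\sum_{k\ge N/2}\E Y_k$. For $k\ge N/2$ we have $\tau k\ge1/(2\epsilon)$. Lemmas~\ref{lem:z} and~\ref{lem:track} then give $\E\|z^k-\nabla F(x^k)\|^2\le C\epsilon^2$ and $\E\|e_i^k\|^2\le C\tau$, which completes the proof.
\end{proof}

\begin{remark}
For Lipschitz Jacobians we recover the rate $\E V=\mathcal O_T(N^{-1/2})$ of \cite{BGN}, and the mean squared error of the inner values improves from $N^{-1/2}$ to $N^{-3/4}$. If all exponents equal $\nu$, then $\theta=3+1/\nu$ for $\nu\ge1/2$ and $\theta=1+2/\nu$ for $\nu\le1/2$.
\end{remark}

\section{Multi-level Nested Dyadic Averaging Method}\label{sec:two}
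We now drop Assumption~\ref{as:holder} and use the following criterion.

\begin{definition}\label{def:gold}
Let $\partial_\delta F(x)$ be the closed convex hull of the products $\nabla f_T(y_T)\cdots\nabla f_1(y_1)$ with $\|y_i-y_i(x)\|\le\delta$ for all $i$. A point $x\in X$ is (level-wise) $(\delta,\epsilon)$-stationary if some $g\in\partial_\delta F(x)$ satisfies
\[
\gap_\delta(x,g):=\delta^{-1}\max\{\langle g,x-y\rangle:\ y\in X,\ \|y-x\|\le\delta\}\le\epsilon .
\]
\end{definition}

The gap is nonnegative, $1$-Lipschitz in $g$, and nonincreasing in $\delta$ by convexity of $X$. Without constraints it equals $\|g\|$, so for one level this is Goldstein stationarity. A related two-level notion appears in \cite{YLY}. Remark~\ref{rem:gold} shows that ordinary Goldstein stationarity of $F$ admits no dimension-free guarantee.

The method tries about $\epsilon^{-2}$ displacements of length at most $\delta$ before each move. For each displacement, it needs the change in every inner value to accuracy $\delta\epsilon$. Estimating these changes separately would cost $\epsilon^{-2}$ calls each. We instead obtain each estimate from an earlier one along a binary tree, and choose the displacements so that the edges of the tree are short.

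Let $M=2^m$. For $k\ge1$, let $\pi(k)$ be $k$ minus the largest power of two dividing $k$. Let $Q\ni0$ be a closed convex subset of the ball of radius $\delta$. For $k=0,\dots,M-1$, the following rule selects $p^k$ and then receives a vector $g^k$:
\begin{equation}\label{eq:learner}
\tilde p^k=-\eta S_{[0,k)}-\frac\eta m\sum_{j=0}^{m-1}S_{[2^j\lfloor k/2^j\rfloor,\,k)},\qquad p^k=\Pi_Q(\tilde p^k),\qquad \tilde g^k=g^k+\|g^k\|\,\mathbf n^k .
\end{equation}
Here $S_I=\sum_{l\in I}\tilde g^l$, and $\mathbf n^k$ is the unit vector along $\tilde p^k-p^k$, or $0$ if the two points agree. Note that $p^0=0$.

\begin{algorithm}[ht]
\caption{Multi-level Nested Dyadic Averaging Method}\label{alg:two}
\begin{algorithmic}
\STATE \textbf{Input:} $\delta,\epsilon\in(0,\frac12]$. Set $M=2^m\in[\epsilon^{-2},2\epsilon^{-2})$, $\eta=\delta/\sqrt M$, $B=M+\lceil1/\delta\rceil$, $\tau=\delta/B$, $b_0=\lceil1/\tau\rceil$, $N=\lceil1/(\delta\epsilon)\rceil$.
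\FOR{epochs $t=0,\dots,N-1$, with current state $(x,w)$}
\STATE Let $Q=\{p:x+p\in X,\ \|p\|\le\delta\}$ and $p_i^0=q_i^0=0$ for all $i$.
\FOR{$k=0,\dots,M-1$}
\STATE 1. Compute $p_{T+1}^k=p^k$ by \eqref{eq:learner}.
\STATE 2. If $k\ge1$, do the following for $i=T,\dots,2$. Let $v=p_{i+1}^k-p_{i+1}^{\pi(k)}$. Let $q_i^k$ be $q_i^{\pi(k)}$ plus the mean of $1+\lfloor Mm\|v\|^2/\delta^2\rfloor$ copies of $J_i[w_{i+1}+p_{i+1}^{\pi(k)},v]^\top v$. Let $p_i^k$ be the projection of $q_i^k$ onto the ball of radius $L^{T+1-i}\delta$ about $0$.
\STATE 3. Sample $g^k=J_T[w_{T+1},p_{T+1}^k]\cdots J_1[w_2,p_2^k]$.
\ENDFOR
\STATE Draw $k$ uniformly from $\{0,\dots,M-1\}$. Move from $x$ to $x+p^k$ in $B$ equal steps, applying \eqref{eq:track} at each step.
\ENDFOR
\STATE \textbf{Output:} the starting point of a uniformly chosen epoch.
\end{algorithmic}
\end{algorithm}

The first lemma is a regret bound that also controls the edge lengths.

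\begin{lemma}\label{lem:regret}
Let $D=\sum_{k=1}^{M-1}\|p^k-p^{\pi(k)}\|^2$. For any vectors $g^k$ and any $u\in Q$,
\[
\sum_{k<M}\langle g^k,p^k-u\rangle+\frac{D}{8\eta m}\le\frac{\delta^2}{2\eta}+4\eta\sum_{k<M}\|g^k\|^2 .
\]
\end{lemma}
\begin{proof}
We have $\langle\mathbf n^k,p^k-u\rangle\ge0$ by the projection property, and $\langle\tilde g^k,\tilde p^k-p^k\rangle\ge0$ by the Cauchy--Schwarz inequality. Hence $\langle g^k,p^k-u\rangle\le\langle\tilde g^k,\tilde p^k-u\rangle$. Every interval $I$ satisfies $2\sum_{k\in I}\langle\tilde g^k,S_{[\min I,k)}\rangle=\|S_I\|^2-\sum_{k\in I}\|\tilde g^k\|^2$. Let $\mathcal D$ be the family of dyadic subintervals of $[0,M)$ of lengths $1,\dots,M/2$, and let $S=S_{[0,M)}$. Then
\[
\sum_k\langle\tilde g^k,\tilde p^k-u\rangle=-\langle S,u\rangle-\frac\eta2\|S\|^2-\frac\eta{2m}\sum_{I\in\mathcal D}\|S_I\|^2+\eta\sum_k\|\tilde g^k\|^2 .
\]
The first two terms sum to at most $\delta^2/(2\eta)$, and $\|\tilde g^k\|\le2\|g^k\|$.

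It remains to bound $D$. The intervals $I_k=[\pi(k),k)$ are distinct members of $\mathcal D$. If $2^j$ divides $k$, the $j$th summand in \eqref{eq:learner} vanishes at both $k$ and $\pi(k)$. Otherwise its two values differ by $S_{I_k}$. Projections are nonexpansive, so $\|p^k-p^{\pi(k)}\|\le2\eta\|S_{I_k}\|$. Thus $D\le4\eta^2\sum_{I\in\mathcal D}\|S_I\|^2$.
\end{proof}

Our merit function is the composition shifted by the current residuals:
\[
F_e(x)=f_1\big(e_2+f_2(\cdots(e_T+f_T(x))\cdots)\big).
\]
It satisfies $F_0=F$ and $|F_e(x)-F_{e'}(x)|\le L^T|e-e'|$. At a state $(x,w)$ with residuals $e$, we have $F_e(x)=f_1(w_2)$.

\begin{lemma}\label{lem:epoch}
Consider an epoch starting at $(x,w)$ with residuals $e$, and let $r_i^k=p_i^k-f_i(w_{i+1}+p_{i+1}^k)+f_i(w_{i+1})$.
\begin{itemize}
\item[a)] $\E\|r_i^k\|^2\le L^2\delta^2/M$.
\item[b)] $\E[F_e(x+p^k)-F_e(x)]\le\E\langle g^k,p^k\rangle+C\delta\epsilon$.
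\item[c)] The expected number of calls in the epoch is at most $C(B+Mm\,\delta^{-2}\,\E D)$.
\end{itemize}
\end{lemma}
\begin{proof}
a) By \eqref{eq:seg}, the increment $q_i^k-q_i^{\pi(k)}$ is conditionally unbiased for $f_i(w_{i+1}+p_{i+1}^k)-f_i(w_{i+1}+p_{i+1}^{\pi(k)})$. Its conditional variance is at most $L^2\delta^2/(Mm)$. The path $k,\pi(k),\dots,0$ has at most $m$ edges, and their errors are martingale differences. So $q_i^k$ estimates $f_i(w_{i+1}+p_{i+1}^k)-f_i(w_{i+1})$ with mean squared error at most $L^2\delta^2/M$. This target has norm at most $L^{T+1-i}\delta$, so the projection does not increase the error.

b) The conditional mean of $g^k$ is $\bar g^k=\bar J_T\cdots\bar J_1$, where $\bar J_i=\int_0^1\nabla f_i(w_{i+1}+sp_{i+1}^k)\,ds$. Assumption~\ref{as:path} gives $\bar J_i^\top p_{i+1}^k=p_i^k-r_i^k$ for $i\ge2$. Applying this for $i=T,\dots,2$ shows that $\langle\bar g^k,p^k\rangle$ is within $L^T|r^k|$ of $\bar J_1^\top p_2^k=f_1(w_2+p_2^k)-f_1(w_2)$. Moreover, $w_i+p_i^k=e_i+r_i^k+f_i(w_{i+1}+p_{i+1}^k)$. Hence $f_1(w_2+p_2^k)=F_{e+r^k}(x+p^k)$, which is within $L^T|r^k|$ of $F_e(x+p^k)$. Now use a).

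c) We have $\E\|p_i^k-p_i^{\pi(k)}\|^2\le\E\|q_i^k-q_i^{\pi(k)}\|^2\le L^2\,\E\|p_{i+1}^k-p_{i+1}^{\pi(k)}\|^2$. Iterate over $i$ and sum the batch sizes. All other steps use $\mathcal O(TB)$ calls.
\end{proof}

\begin{theorem}\label{thm:two}
Under Assumptions~\ref{as:path} and~\ref{as:oracle}, the output of Algorithm~\ref{alg:two} is $(C\delta,C\epsilon)$-stationary with probability at least $0.9$. The expected number of calls is at most
\[
C\Big(\frac{\log^2(1/\epsilon)}{\delta\epsilon^3}+\frac1{\delta^2\epsilon}\Big).
\]
\end{theorem}
\begin{proof}
Let $x^{(t)}$ and $e^{(t)}$ be the point and residuals at the start of epoch $t$. Every step in \eqref{eq:track} has length at most $\tau$, and $\sqrt\tau\le\min\{\delta,\epsilon\}$. By Lemma~\ref{lem:track} and the choice of $b_0$, the residuals satisfy $\E|e|\le C\sqrt\tau$ at all times. Summing the recursion of that lemma over $B$ steps gives
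\[
\E|e^{(t+1)}-e^{(t)}|\le C(\tau\sqrt B+B\tau^{3/2})\le C\delta\epsilon .
\]
Let $\hat g_t$ and $\bar g_t$ be the averages of $g^k$ and $\bar g^k$ over epoch $t$. Average Lemma~\ref{lem:epoch}b) over $k$, and apply Lemma~\ref{lem:regret} with the $u\in Q$ that minimizes $\langle\hat g_t,u\rangle$. Since $\E\|g^k\|^2\le L^{2T}$, we obtain
\[
\E\big[F_{e^{(t+1)}}(x^{(t+1)})-F_{e^{(t)}}(x^{(t)})\big]\le-\delta\,\E\gap_\delta(x^{(t)},\hat g_t)-\frac{\E D_t}{8\delta m\sqrt M}+C\delta\epsilon .
\]
The left sides sum to at least $-\Delta-C$, and $1\le N\delta\epsilon\le2$. Both subtracted terms are nonnegative. Therefore
\begin{equation}\label{eq:two}
\frac1N\sum_t\E\gap_\delta(x^{(t)},\hat g_t)\le C\epsilon,\qquad \sum_t\E D_t\le C\delta m\sqrt M .
\end{equation}
By Lemma~\ref{lem:epoch}c), the expected number of calls is at most $C(b_0+NB+m^2M^{3/2}/\delta)$. This is the stated bound.

The differences $g^k-\bar g^k$ are orthogonal, so $\E\|\hat g_t-\bar g_t\|\le L^T\epsilon$. Hence the first bound in \eqref{eq:two} also holds for $\bar g_t$. By \eqref{eq:inputs} and the projections in Step 2, $\bar g_t\in\partial_{\delta'}F(x^{(t)})$ with $\delta'=L^T(\delta+|e^{(t)}|)$, and $\E\delta'\le C\delta$. Markov's inequality, applied to $\delta'$ and to the gap, completes the proof.
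\end{proof}

Stopping at ten times this bound gives a fixed budget with success probability at least $0.8$. The same method also benefits from additional smoothness, with no change in the oracle.

\begin{corollary}\label{cor}
Let $X=\R^{d_T}$ and $\gamma\in(1,2]$. Suppose that each $\nabla f_i$ is $H$-Lipschitz and has a derivative that is $(\gamma-1)$-H\"older with constant $H$. Run Algorithm~\ref{alg:two} with $\epsilon\le1/4$ and $\delta=\epsilon^{1/\gamma}$, and return $\hat x=x+\frac1{2M}\sum_kp^k$ from the chosen epoch. Then $\E\|\nabla F(\hat x)\|\le C\epsilon$, and the expected number of calls is at most $C\epsilon^{-3-1/\gamma}\log^2(1/\epsilon)$.
\end{corollary}
\begin{proof}
The map $P(y_1,\dots,y_T)=\nabla f_T(y_T)\cdots\nabla f_1(y_1)$ is Lipschitz and has a $(\gamma-1)$-H\"older derivative. The vector $\bar g_t$ is the average of $P(Y)$, where $Y_i=w_{i+1}+s_ip_{i+1}^k$, over uniform $k$ and $s_1,\dots,s_T$. The point $Y$ lies within $C\delta$ of its average $\bar Y$. The linear Taylor term averages to zero, so $\|\bar g_t-P(\bar Y)\|\le C\delta^\gamma=C\epsilon$.

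We have $\bar Y_T=\hat x$. Expanding $f_i$ at $w_{i+1}$ gives
\[
\Big\|\bar Y_{i-1}-f_i(\bar Y_i)-e_i-\frac1{2M}\sum_kr_i^k\Big\|\le C\delta^2 .
\]
As in \eqref{eq:inputs}, it follows that $\E\|P(\bar Y)-\nabla F(\hat x)\|\le C(\sqrt\tau+\delta\epsilon+\delta^2)\le C\epsilon$. The proof of Theorem~\ref{thm:two} gives $\frac1N\sum_t\E\|\bar g_t\|\le C\epsilon$ and the number of calls.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}
In this section $X=\R^d$, $x^0=0$, $\Delta=\sigma=H=1$ and $L=2$. The dimension may be arbitrarily large, and the constants in $\mathcal O(\cdot)$ are absolute. We first adapt two tools from \cite{CDHS,ACD}.

Let $A=(a_1,\dots,a_n)\in\R^{d\times n}$ have orthonormal columns. For $W\ge1$, put $\kappa(x)=\vartheta x$ with $\vartheta=(1+\|x\|^2/W^2)^{-1/2}$. Then $\|\kappa\|^2/W^2=1-\vartheta^2$. The Jacobian $\nabla\kappa=\vartheta(I-\kappa\kappa^\top/W^2)$ has norm at most one and is $\mathcal O(1/W)$-Lipschitz.

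\begin{lemma}\label{lem:lift}
Let $h:\R^n\to\R$ have a $\Gamma$-Lipschitz gradient with $\|\nabla h\|\le\Lambda$. Suppose that $\langle\nabla h(s),s\rangle$ is bounded below, and that $\|\nabla h(s)\|\ge\gamma>0$ whenever $|s_n|<1$. Define
\[
h_A(x)=h(A^\top\kappa(x))+2\Lambda\sqrt{W^2+\|x\|^2}.
\]
For all large $W$, independently of $d$ and $A$, the gradient of $h_A$ is $2\Gamma$-Lipschitz and bounded by $3\Lambda$, and $h_A(0)-\inf h_A\le h(0)-\inf h$. Moreover, $\|\nabla h_A(x)\|\ge\gamma/2$ whenever $|\langle a_n,\kappa(x)\rangle|<1$.
\end{lemma}
\begin{proof}
The gradient has Lipschitz constant $\Gamma+\mathcal O(\Lambda/W)$, and the next two claims are immediate. Let $s=A^\top\kappa$ and $g=A\nabla h(s)$. Then $\nabla h_A=\vartheta g+\beta\kappa/W$, where $\beta=2\Lambda-\vartheta\langle g,\kappa\rangle/W\in[\Lambda,3\Lambda]$. Since $\beta\ge\|g\|$,
\[
\|\nabla h_A\|^2=\vartheta^2\|g\|^2+(1-\vartheta^2)\beta^2+\frac{2\vartheta\beta}{W}\langle\nabla h(s),s\rangle\ge\|g\|^2-\frac{\gamma^2}{2}
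\]
for all large $W$.
\end{proof}

A superscript $[k]$ means that the columns $a_l$ with $l>k$ are replaced by zero. We consider oracles that use a fresh coin $Z\sim\mathrm{Bernoulli}(p)$ at each call. Each query determines, independently of $A$, at most two \emph{test vectors} of norm at most $W$. We call an oracle \emph{$\rho$-hiding} if the following holds for every $k$: whenever $|\langle a_l,v\rangle|<\rho$ for all $l>k$ and all test vectors $v$, the answer is unchanged when $A$ is replaced by $A^{[k+Z]}$.

\begin{lemma}\label{lem:hide}
Let all oracles be $\rho$-hiding, and let $d$ be large enough in terms of $n,p,W,\rho$. Suppose that a randomized algorithm makes $N\le n/(20p)$ calls and outputs $\hat v$ with $\|\hat v\|\le W$. Then for some $A$, we have $|\langle a_n,\hat v\rangle|<\rho$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
Draw $A$ uniformly. Condition on the coins and on the randomness of the algorithm, and let $k_t=\min\{n,Z_1+\dots+Z_t\}$. Consider an auxiliary run in which call $t$ is answered using $A^{[k_t]}$. Treat its output as the test vector of query $N+1$.

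In this run, query $t$ depends only on $a_1,\dots,a_{k_{t-1}}$. Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. Hence $\E\langle a_l,v\rangle^2\le W^2/(d-n)$ for $l>k_{t-1}$ and each test vector $v$ of query $t$. By Chebyshev's inequality, all these inner products are smaller than $\rho$ in absolute value, except with probability $2(N+1)nW^2/(\rho^2(d-n))\le0.05$. On that event, the true and auxiliary runs coincide by induction on $t$. Finally, $\mathbb P(k_N=n)\le Np/n\le0.05$.
\end{proof}

For a map $f$ that depends on $A$, with test vector $v$ at $x$, let $k$ be the largest index with $|\langle a_k,v\rangle|\ge\rho$, or $0$ if there is none. The \emph{masked oracle} returns the value or transposed Jacobian at $x$ of
\begin{equation}\label{eq:mask}
f^{[k]}+(Z/p)(f-f^{[k]}),
\end{equation}
with $k$ held fixed. It is unbiased. The second moment of its noise is at most $1/p$ times the squared norm of the value or Jacobian of $f-f^{[k]}$. It is $\rho$-hiding provided that, for every $j$, we have $f=f^{[j+1]}$ near each $x$ at which $|\langle a_l,v\rangle|<\rho$ for all $l>j$.

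The next construction isolates the cost of nesting. Its objective is very smooth. However, the outer function has small flat regions just off the range of the inner map. They conceal the next descent direction until the inner value is known to accuracy $\rho$.

\begin{proposition}\label{prop:nest}
Let $\epsilon$ and $\rho$ be below a small absolute constant. There are instances $F=\fout\circ\fin$ satisfying Assumptions~\ref{as:path} and~\ref{as:oracle} with the following properties.
\begin{itemize}
\item[a)] For every $\mu\in(0,1]$, the maps $\nabla\fin$ and $\nabla\fout$ are $\mu$-H\"older, with constants $\mathcal O(\rho)$ and $\mathcal O(\sqrt\epsilon+\epsilon\rho^{-\mu})$ respectively.
\item[b)] $\nabla F$ is $\mathcal O(\epsilon)$-Lipschitz, and every element of $\partial_\rho F(x)$ is within $\epsilon$ of $\nabla F(x)$.
\item[c)] For an absolute $c>0$, any algorithm making at most $c\,\epsilon^{-1}\rho^{-2}$ calls returns, on some instance, a point with $\|\nabla F\|\ge4\epsilon$ with probability at least $0.9$.
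\end{itemize}
\end{proposition}
\begin{proof}
\emph{The chain.} Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-r^2/2}dr$. With $s_0=1$, put
\[
\psi(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b),\qquad h(s)=\sum_{j=1}^n\psi(s_{j-1},s_j).
\]
This is the function of \cite{CDHS}. By \cite[Lemma 2]{ACD}, $h(0)-\inf h\le12n$, the gradient is $152$-Lipschitz with $\|\nabla h\|_\infty\le23$, and $\|\nabla h(s)\|>1$ if $|s_n|<1$. The functions $\Psi$, $\Phi$, their first two derivatives, $t\Psi'(t)$ and $t\Phi'(t)$ are all bounded. So Lemma~\ref{lem:lift} applies with $\Lambda=23\sqrt n$ and $\gamma=1$. Take $n=\lfloor1/(96\epsilon)\rfloor$.

\emph{The flat regions.} For $s,u\in\R^n$, define
\begin{align*}
\chi_j(s,u)&=\Big(1-(|u_j|/\rho-1)_+^2-\sum_{l\ge j}(|s_l|/\rho-1)_+^2\Big)_+^2,\\
b_j(s,u)&=\chi_j(s,u)\,[\psi(s_{j-1},0)-\psi(s_{j-1},s_j)],\qquad b=\sum_{j=1}^nb_j .
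\end{align*}
The support of $b_j$ lies in the closed set
\begin{equation}\label{eq:supp}
\{|s_{j-1}|\ge1/2,\ \max(|s_j|,\dots,|s_n|,|u_j|)\le2\rho\}.
\end{equation}
These sets are pairwise disjoint because $2\rho<1/2$. The quantity subtracted from $1$ in $\chi_j$ is the squared distance from $(u_j,s_j,\dots,s_n)/\rho$ to a cube. Hence $\nabla\chi_j$ is $\mathcal O(1/\rho)$ and $\mathcal O(1/\rho^2)$-Lipschitz. Where $\chi_j>0$, the bracket in $b_j$ is $\mathcal O(\rho)$ and has bounded first and second derivatives. Therefore $\nabla b$ is $\mathcal O(1)$ and $\mathcal O(1/\rho)$-Lipschitz, uniformly in $n$.

On the set where $|s_l|,|u_l|<\rho$ for all $l>k$, the function $h+b$ does not depend on these coordinates. Indeed, the terms with $j\ge k+2$ vanish. The two terms with $j=k+1$ sum to $\psi(s_k,0)$, since $\chi_{k+1}=1$. For $j\le k$, these coordinates contribute zero to $\chi_j$.

\emph{The instance.} Fix a smooth $\phi:\R\to[0,1]$ with $\phi(t)=0$ for $|t|\le1/8$ and $\phi(t)=1$ for $|t|\ge1/4$. With $s=A^\top\kappa(x)$ and $u=A^\top\kappa(y)$, define
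\[
\fin(x)=\Big(x,\ 4\rho\sum_{j=1}^n\phi(s_{j-1})a_j\Big),\qquad \fout(x,y)=8\epsilon\,[h_A(x)+b(s,u)].
\]
The Jacobian of the second component of $\fin$ is $\mathcal O(\rho)$ and $\mathcal O(\rho)$-Lipschitz. The gradient of $\fout$ is $\mathcal O(\sqrt\epsilon)$, and over a distance $t$ it changes by $\mathcal O(\min\{\sqrt\epsilon,\epsilon t\}+\epsilon\min\{1,t/\rho\})$. This proves a).

Take $W$ large. At the point $\fin(x)$ we then have $u_j\ge3.5\rho$ whenever $|s_{j-1}|\ge1/4$. Since $\kappa$ is $1$-Lipschitz, every point within distance $\rho$ of $\fin(x)$ lies outside all the sets \eqref{eq:supp}. Hence $F=8\epsilon h_A$, and $F(0)-\inf F\le1$. Also, every product in the definition of $\partial_\rho F(x)$ equals $\nabla F(x')$ for some $x'$ with $\|x'-x\|\le\rho$. This proves b).

\emph{The oracles.} Give $\fout$ an exact oracle with test vectors $\kappa(x)$ and $\kappa(y)$. It is $\rho$-hiding by the property of $h+b$ shown above. Give $\fin$ the masked oracle with test vector $\kappa(x)$. If $|s_l|<\rho$ for all $l>k$, where $k<n$, then near $x$ we have $\fin=\fin^{[k+1]}$ and $\fin-\fin^{[k]}=(0,4\rho\phi(s_k)a_{k+1})$. This difference has value and Jacobian $\mathcal O(\rho)$. Thus the oracle is $\rho$-hiding, and Assumption~\ref{as:oracle} holds when $p$ is a large absolute constant times $\rho^2$. Part c) follows from Lemma~\ref{lem:hide}, applied to $\kappa$ of the output, and Lemma~\ref{lem:lift}.
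\end{proof}

The other term in our upper bounds is already present for one level. The lower bound in \cite{CMO} covers $\delta\gtrsim\epsilon$. To cover smaller $\delta$ and H\"older gradients, we use a chain whose gradient is only logarithmically large.

\begin{lemma}\label{lem:tree}
Let $n=2^m\ge2$ and $K\ge m+2$. There is a function $h$ satisfying the hypotheses of Lemma~\ref{lem:lift} with $\Lambda=2K$, $\Gamma=4K$ and $\gamma=1/K$, such that $h(0)-\inf h\le5Kn$. On the set where $|s_l|<1$ for all $l>k$, it depends only on $s_1,\dots,s_{k+1}$.
\end{lemma}
\begin{proof}
Let $\ell_j=10(j-\pi(j))$ and $t_j=\ell_1+\dots+\ell_j$. If $j-\pi(j)=2^v$, then $t_j-t_{\pi(j)}=(1+v/2)\ell_j\le K\ell_j/2$. In particular, $t_n\le5Kn$. We attach a function to each dyadic subinterval of $(0,n]$:
\[
U_{(j-1,j]}=t_{j-1}+\min\{\ell_j,(s_j+3)_+\},\qquad
U_{(l,r]}=\max\big\{U_{(l,j]},\ \min\{t_l+K(s_j-2),\,U_{(j,r]}\}\big\}.
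\]
In the second formula $j$ is the midpoint, so that $l=\pi(j)$. In both cases we call $j$ the label of the interval. Each $U_{(l,r]}$ is piecewise affine, nondecreasing, $K$-Lipschitz in the maximum norm, and takes values in $[t_l,t_r]$. Let $U=U_{(0,n]}$.

If $s_j\le2$, then $U_{(l,r]}=U_{(l,j]}$. So when $s_j\le2$ for all $j>k$, the function $U$ depends only on $s_1,\dots,s_{k+1}$. If instead $s_j+3>\ell_j$, then $t_l+K(s_j-2)\ge t_l+K\ell_j/2\ge t_j$, and $U_{(l,j]}$ can be dropped from the maximum.

We claim the following for almost every $s$ with $\min_js_j>-3$ and $s_r+3<\ell_r$. The gradient of $U_{(l,r]}$ is $1$ or $K$ times a coordinate vector, whose index is the label of a subinterval $(l',r']$ with $U_{(l,r]}(s)\in[t_{l'},t_{r'}]$. This is clear for intervals of length one. For a longer interval, the function agrees near almost every $s$ with one of its three arguments. The affine argument satisfies the claim, and the right half satisfies it by induction. The left half is needed only if $s_j+3<\ell_j$, and then induction applies to it as well.

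Let $\xi$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$, and define
\[
h(s)=\Big(1+\sum_j(-1-s_j)_+^2\Big)^{1/2}-\E U(s+\xi).
\]
The bound on $h(0)-\inf h$ and the dependence on coordinates follow from the properties of $U$. The gradient of the first term is bounded by $1$ and is $1$-Lipschitz. Each coordinate of $\xi$ has Fisher information $\pi^2$, so every unit directional derivative of the density of $\xi$ has $L^1$ norm at most $\pi$. Hence the gradient of the second term is bounded by $K$ and is $\pi K$-Lipschitz. All partial derivatives of both terms are nonpositive, and $\partial_jh=0$ when $s_j>t_n+3$. So $\langle\nabla h(s),s\rangle$ is bounded below.

Finally, let $|s_n|<1$. If some $s_j\le-2$, the first term has gradient norm at least $1/\sqrt2$. Otherwise the claim applies almost surely at $s+\xi$, and $|U(s+\xi)-U(s)|\le K$. For each of the $m+1$ dyadic lengths, at most $2K/10+2\le K$ of the ranges $[t_{l'},t_{r'}]$ meet $[U(s)-K,U(s)+K]$. Thus $\E\nabla U(s+\xi)$ has at most $K^2$ nonzero entries, and they sum to at least one. Its norm is therefore at least $1/K$. The gradients of the two terms of $h$ have the same signs and cannot cancel.
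\end{proof}

\begin{theorem}\label{thm:lower}
Fix $T\ge2$. Consider randomized algorithms with a fixed budget of calls that succeed with probability at least $1/2$ on every instance, in every dimension.
\begin{itemize}
\item[(a)] Fix $\nu_1,\dots,\nu_T\in(0,1]$. Under Assumptions~\ref{as:path}--\ref{as:holder} and for small $\epsilon$, finding $x$ with $\|\nabla F(x)\|\le\epsilon$ requires $\Omega(\epsilon^{-1-2/\mu})+\widetilde\Omega(\epsilon^{-3-1/\nu})$ calls.
\item[(b)] Under Assumptions~\ref{as:path} and~\ref{as:oracle} and for small $\delta$ and $\epsilon$, finding a $(\delta,\epsilon)$-stationary point requires $\Omega(\delta^{-2}\epsilon^{-1})+\widetilde\Omega(\delta^{-1}\epsilon^{-3})$ calls.
\end{itemize}
\end{theorem}
\begin{proof}
Unused levels are identity maps with exact oracles. For the first term in (a), place $\fout$ at a level $i<T$ with $\nu_i=\mu$, and place $\fin$ at level $i+1$. Apply Proposition~\ref{prop:nest} with $\rho=(C_0\epsilon)^{1/\mu}$, where $C_0$ is a large absolute constant. Then all H\"older constants are at most one. For the first term in (b), take $\rho=\delta$.

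For the second terms, let $\lambda>0$, $K\ge\log_2(1/(\epsilon\lambda))$ and $\bar\epsilon=100K^2\epsilon$. Let $n$ be the largest power of two not exceeding $1/(\bar\epsilon\lambda)$. With $h$ from Lemma~\ref{lem:tree}, use the single level $f(x)=8K\epsilon\lambda\,h_A(x/\lambda)$. By Lemma~\ref{lem:lift},
\[
f(0)-\inf f\le1,\qquad\|\nabla f\|\le\bar\epsilon/2,\qquad \|\nabla f(x)-\nabla f(x')\|\le\bar\epsilon\min\{1,\|x-x'\|/\lambda\}.
\]
Use the masked oracle with $\rho=1$ and test vector $\kappa(x/\lambda)$. It is $1$-hiding by Lemma~\ref{lem:tree}. In \eqref{eq:mask}, the difference $f-f^{[k]}$ has absolute value at most $\bar\epsilon\lambda$ and gradient norm at most $\bar\epsilon$. So Assumption~\ref{as:oracle} holds with $p=\bar\epsilon^2(1+\lambda)^2$. By Lemmas~\ref{lem:hide} and~\ref{lem:lift}, any algorithm making at most
\[
\frac{1}{40\,\lambda(1+\lambda)^2\,\bar\epsilon^3}
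\]
calls returns, on some instance, a point with $\|\nabla f\|\ge4\epsilon$ with probability at least $0.9$.

For (a), place $f$ at a level with $\nu_i=\nu$, and take $K=\lceil(1+1/\nu)\log_2(1/\epsilon)\rceil$ and $\lambda=\bar\epsilon^{1/\nu}$. The H\"older constant is then at most one. For (b), we may assume $\delta\ge\epsilon^2$, since otherwise the first term dominates. Take $K=\lceil3\log_2(1/\epsilon)\rceil$ and $\lambda=100K^2\delta$. Then $\partial_\delta F(x)$ lies within $\epsilon$ of $\nabla F(x)$. In both cases $n\ge2$ and $p\le1$ for small $\epsilon$.
\end{proof}

\begin{remark}
By Markov's inequality, an $\epsilon$-stationary pair has $\|\nabla F(x)\|\le3\epsilon$ with probability at least $1/2$. So Theorem~\ref{thm:one} is optimal in $\epsilon$ up to a constant when $1+2/\mu\ge3+1/\nu$, and up to logarithms otherwise. The lower bounds refer to the operator-norm bound in Assumption~\ref{as:oracle}, which is weaker than the Frobenius-norm bound in \cite{BGN}.
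\end{remark}

\begin{remark}\label{rem:gold}
Fix small $\delta$ and $\epsilon$, and let $\rho\to0$ in Proposition~\ref{prop:nest}. Since $\nabla F$ remains $\mathcal O(\epsilon)$-Lipschitz, an ordinary $(\delta,\epsilon)$-Goldstein stationary point of $F$ has $\|\nabla F\|\le2\epsilon$. The number of calls needed to find one therefore tends to infinity. This is why Definition~\ref{def:gold} perturbs the input of every level.
\end{remark}

\section{Concluding remarks}\label{sec:conc}
Level-independent rates persist under every H\"older condition on the Jacobians, and for discontinuous Jacobians as well. For a common H\"older exponent, they agree with the single-level rates down to $1/2$. Below that threshold two levels are strictly harder than one, while further levels leave the exponent unchanged. We have not optimized the dependence on $T$, and we prove no lower bound for Corollary~\ref{cor}. We also do not know whether the factor $\log^2(1/\epsilon)$ in Theorem~\ref{thm:two} is necessary.

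\end{document}
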